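# A Quadratic Separation Between Diffusion and Gaussian Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion mechanism releases a statistic after running a Markov diffusion from it. The two examples given by Balle, Barthe, Gaboardi and Geumlek are both post-processings of a private Gaussian mechanism. We determine how much can be gained by leaving this class. We first construct a symmetric diffusion on $\mathbb R^{2d}$ that solves a multi-reference alignment problem under concentrated differential privacy with $O(\sqrt d)$ records. Every Gaussian mechanism, applied to any statistic and followed by any post-processing, needs $\Omega(d)$ records for the same problem. At equal privacy and sample size, the mean squared errors can differ by a factor $\Omega(d)$. At high privacy, a polynomial gap persists for any constant number of adaptive Gaussian rounds. Finally, we show that the exponent two is optimal: one Gaussian mechanism on $n^{2+o(1)}$ independent records can simulate any mechanism with constant concentrated privacy on $n$ records.

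## 1 Introduction

Differential privacy (DP) [Dwork et al., 2006] is often achieved in three steps: compute a statistic of low sensitivity, add noise, and post-process. Under Rényi DP [Mironov, 2017] and concentrated DP [Bun and Steinke, 2016] the noise is typically Gaussian, and the other two steps leave much freedom. The statistic may be a non-linear feature map of any dimension, and the post-processing may be any denoiser [Balle and Wang, 2018]. In some settings little more is possible. Gaussian noise is nearly optimal for unbiased mean estimation [Nikolov and Tang, 2024], and in high dimension it is asymptotically optimal among additive noises [Wei et al., 2026].

Balle et al. [2019] proposed to replace the noise by a symmetric diffusion started at the statistic. Their Ornstein–Uhlenbeck mechanism matches the error of the best rescaling of the Gaussian mechanism on bounded inputs (their Theorem 8). It cannot do better, because it is itself a rescaled Gaussian mechanism. We ask whether some other diffusion can outperform the three-step recipe, and by how much. Measured in records, the largest possible advantage turns out to be quadratic, up to subpolynomial factors. It is attained by a diffusion satisfying the assumptions of Balle et al.

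Section 3 constructs this diffusion by adding a random rotation to the Ornstein–Uhlenbeck process. The resulting mechanism needs low sensitivity only *up to rotation*. We apply it to multi-reference alignment [Bandeira et al., 2017], where a signal is estimated from noisy, randomly shifted copies. Privacy on curved spaces has been studied before. Chang et al. [2026] derive Rényi DP for heat diffusion from Ricci curvature, and Reimherr et al. [2021] compare an intrinsic mechanism with noise added in a given ambient space. Our comparison is with all statistics at once.

Section 4 proves the lower bound. Its starting point is the Fourier argument by which Khot and Naor [2006] showed that some flat tori embed badly into Hilbert space. A statistic need not be a function of the estimated signal, so we first extend their inequality to arbitrary functions of a dataset. We also treat adaptive Gaussian queries, a model proposed by Steinke [2025] in which Leeman and Manurangsi [2025] gave a nearly optimal selection algorithm. We know of no earlier polynomial separation from all post-processed Gaussian mechanisms.

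Section 5 shows that no mechanism, diffusion or otherwise, has a larger polynomial advantage on any statistical problem. For pure DP mechanisms the exponent is at most $3/2$, so the Laplace and exponential mechanisms cannot exhibit the quadratic gap. All proofs are in the appendices.

## 2 Background

We write $[n]=\{1,\dots,n\}$ and $[a]_+=\max\{a,0\}$. The letters $c,C$ denote positive absolute constants, and $d$ is always larger than an absolute constant. We identify $\mathbb C^d$ with $\mathbb R^{2d}$; norms, inner products and Gaussian distributions refer to the latter. All spaces are standard Borel.

**Differential Privacy.** Datasets $D\simeq D'$ in $\mathbb D^n$ differ in one record. Let $\mathsf R_\alpha$ be the Rényi divergence. A mechanism $M$ is *$\epsilon$-zCDP* if $\mathsf R_\alpha(M(D)\|M(D'))\le\alpha\epsilon$ for all $D\simeq D'$ and $\alpha>1$. In that case
$$\mathsf R_\alpha(M(D)\|M(D'))\le\alpha\epsilon n^2\quad\text{for all }D,D'\in\mathbb D^n\text{ and }\alpha\ge1 \tag{1}$$
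by group privacy [Bun and Steinke, 2016]. We also use data processing, the joint convexity of $e^{(\alpha-1)\mathsf R_\alpha}$, and $\mathsf R_\alpha(\mathcal N(u,I)\|\mathcal N(v,I))=\alpha\|u-v\|^2/2$.

**Diffusion Mechanisms.** A Markov semigroup $(P_t)_{t\ge0}$ and a statistic $f$ define the mechanism $M_t^f(D)=P_t(f(D))$. We call the semigroup a *symmetric diffusion* if it satisfies Assumption 1 of Balle et al. [2019]. That is, it has a unique invariant measure, its kernels are symmetric with respect to that measure, and its generator is a second-order differential operator without constant term.

**Gaussian Mechanisms.** Our lower bounds apply to the following class.

**Definition 1.** An *$r$-round Gaussian mechanism with budget $\epsilon$* first draws a seed $\omega$ independent of the data. In round $j\in[r]$ it uses $\omega,y_1,\dots,y_{j-1}$ to choose a statistic $\phi_j$, of any finite dimension, with $L_2$-sensitivity at most $\sqrt{2\epsilon}$. It then receives $y_j\sim\mathcal N(\phi_j(D),I)$. Its output is any randomized function of $(\omega,y_1,\dots,y_r)$. When $r=1$ we call it a *post-processed Gaussian mechanism*.

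The case $r=1$ contains every post-processing of an $\epsilon$-zCDP Gaussian mechanism. This includes correlated noise (by whitening), non-adaptive compositions (by concatenation), and the Brownian and Ornstein–Uhlenbeck mechanisms. For $r>1$ we grant the full budget in every round, which only strengthens the lower bounds.

## 3 Amplification From Random Rotations

Fix frequencies $a\in[A]^d$ and define the *shifts* $S_\tau x=(e^{ia_j\tau}x_j)_{j\in[d]}$ on $\mathbb C^d$. They form a group $S_\tau=e^{\tau J}$ of rotations, and $\|S_\tau x-x\|\le A|\tau|\|x\|$. The distance up to shifts,
$$\operatorname{dist}(x,y)=\min_\tau\|S_\tau x-y\|,$$
is a pseudometric. For $\rho,\lambda>0$, the *rotating Ornstein–Uhlenbeck semigroup* is
$$P_t(x)=\mathsf{Law}\Big(S_T\big(e^{-t}x+\rho\sqrt{1-e^{-2t}}\,Z\big)\Big),$$
where $T\sim\mathcal N(0,2\lambda t)$ and $Z\sim\mathcal N(0,I)$ are independent. It corresponds to the linear Stratonovich equation $dX_t=-X_t\,dt+\sqrt2\rho\,dW_t+\sqrt{2\lambda}\,JX_t\circ dB_t$.

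**Theorem 1.** *The rotating Ornstein–Uhlenbeck semigroup is a symmetric diffusion. If $\operatorname{dist}(f(D),f(D'))\le\Delta$ for all $D\simeq D'$, then $M_t^f$ is $\epsilon$-zCDP with*
$$\epsilon=\frac{\Delta^2}{2\rho^2(e^{2t}-1)}+\frac{\pi^2}{4\lambda t}.$$

The first term is the guarantee of Balle et al. for the Ornstein–Uhlenbeck mechanism, with sensitivity now measured up to shifts. The second term can be made small at no cost if the error is also measured up to shifts. The Euclidean sensitivity of $f$ may be large, so privacy here comes from amplification by the rotation. The proof is a shift coupling in the spirit of Feldman et al. [2018].

### 3.1 Private Multi-Reference Alignment

A signal is a point of $\mathbb T=\{x\in\mathbb C^d:|x_j|=d^{-1/2}\text{ for all }j\}$. It can be read as a periodic function of unit energy with $d$ known frequencies and unknown phases. The records are independent draws from
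$$Q_x=\mathsf{Law}(S_\tau x+\xi),\qquad \tau\text{ uniform on }[-\pi,\pi),\quad\xi\sim\mathcal N(0,s^2I/d),$$
where $s=2^{-9}$. Privacy is required on all datasets in $(\mathbb C^d)^n$. The mean squared error of a mechanism is
$$\mathcal E(M)=\sup_{x\in\mathbb T}\ \mathsf E_{D\sim Q_x^n}\big[\operatorname{dist}(M(D),x)^2\big].$$
Always answering $0$ gives error $1$.

An integer relation among the frequencies gives a shift-invariant feature of the signal. For example, $a_1+a_2=a_3$ makes $x_1x_2\bar x_3$ invariant. We choose frequencies that have no short relations.

**Lemma 2.** *Let $A=\lceil e^{d/200}\rceil$ and $c_0=10^{-4}$. There is $a\in[A]^d$ such that:*

1. *$\sum_ja_j^2\ge A^2d/4$;*
2. *$\frac1d\sum_j\cos(a_j\tau)\le3/4$ whenever $\pi/A\le|\tau|\le\pi$;*
3. *every non-zero $m\in\mathbb Z^d$ with $\langle m,a\rangle=0$ has $\|m\|^2\ge c_0d$.*

We fix such an $a$ from now on. Our statistic aligns the records and averages them. To make it stable on arbitrary datasets we weight each record by the number of records near it, as in FriendlyCore [Tsfadia et al., 2022].

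**Lemma 3.** *For $n\ge3$ there is $f:(\mathbb C^d)^n\to\mathbb C^d$ with $\|f\|\le2$ such that $\operatorname{dist}(f(D),f(D'))\le10/n$ for all $D\simeq D'$, and $\mathcal E(f)\le C(1/n+1/d)$.*

**Theorem 4.** *For every $\epsilon>0$ and $n\ge3$ there is an $\epsilon$-zCDP rotating Ornstein–Uhlenbeck mechanism $M$ with*
$$\mathcal E(M)\le C\Big(\frac1n+\frac1d+\frac d{\epsilon n^2}\Big).$$

## 4 Lower Bounds for Gaussian Mechanisms

In ordinary mean estimation, a statistic of sensitivity one can move by order $n$ as the unknown mean varies. In our problem every such statistic is far more concentrated, whatever its dimension.

**Lemma 5.** *Let $x$ be uniform on $\mathbb T$ and $D\sim Q_x^n$. If $\phi$ has $L_2$-sensitivity at most $1$, then for all $p\ge2$,*
$$\mathsf P\Big[\|\phi(D)-\mathsf E\phi(D)\|>C_1p\sqrt{n+n^2/d}\Big]\le e^{-p},$$
*where $C_1$ is an absolute constant and the expectation is over both $x$ and $D$.*

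The term $n$ accounts for sampling noise. The term $n^2/d$ accounts for the signal, and the division by $d$ comes from Lemma 2(3). A Gaussian mechanism can therefore reveal only about $\epsilon(n+n^2/d)$ nats, while estimating the signal takes $\Omega(d)$.

**Theorem 6.** *If an $r$-round Gaussian mechanism $M$ with budget $\epsilon$ has $\mathcal E(M)<1/2$, then*
$$1+\epsilon\Big(n+\frac{n^2}d\Big)\ \ge\ c\,d^{1/(2^r-1)}.$$

Combining this with Theorem 4 gives the separation.

**Corollary 7.** *Let $0<\epsilon\le1$.*

1. *The rotating Ornstein–Uhlenbeck mechanism has error below $1/2$ with $O(\sqrt{d/\epsilon})$ records. This is optimal among $\epsilon$-zCDP mechanisms.*
2. *Every post-processed Gaussian mechanism with budget $\epsilon$ and $n\le cd/\sqrt\epsilon$ has error at least $1/2$. At $n=\lfloor cd/\sqrt\epsilon\rfloor$ the rotating Ornstein–Uhlenbeck mechanism has error $O(1/d)$.*
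3. *If $\epsilon\le1/d$ and $r\le\log_2\log d-C$, then an $r$-round Gaussian mechanism with budget $\epsilon$ and error below $1/2$ needs $n\ge c\,d^{2^{r-1}/(2^r-1)}/\sqrt\epsilon$.*

Thus the error ratio between a diffusion and the best post-processed Gaussian mechanism, which is never below one for the examples of Balle et al., can be $O(1/d)$. The gap can also be expressed through the budget. With $n=d$ records the diffusion succeeds at $\epsilon=O(1/d)$, whereas a post-processed Gaussian mechanism needs $\epsilon=\Omega(1)$.

The exponents in (3) are $1,\frac23,\frac47,\dots$, and all exceed the exponent $\frac12$ of the diffusion. At high privacy, matching the diffusion up to a constant takes at least $\log_2\log d-O(1)$ rounds.

## 5 Simulation by One Gaussian Mechanism

We now show that the separation cannot be enlarged by choosing another diffusion or another problem. For a distribution $Q$ on records, let $M(Q^n)$ be the law of the output of $M$ on $n$ independent draws from $Q$.

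**Theorem 8.** *Let $\beta\in(0,1)$ and $\epsilon,\epsilon_0\in(0,1]$, and let $M$ be an $\epsilon_0$-zCDP mechanism on $n$ records. There is a post-processed Gaussian mechanism $M'$ with budget $\epsilon$ on*
$$N\le C_\beta\,n\,e^{4\sqrt{\epsilon_0\log n}}\sqrt{\frac{1+\epsilon_0n^2}\epsilon}$$
*records such that $\mathsf{TV}(M'(Q^N),M(Q^n))\le\beta$ for every $Q$. Here $C_\beta$ depends only on $\beta$. If $M$ is $(1,0)$-DP, then $N\le C_\beta n^{3/2}/\sqrt\epsilon$ suffices.*

For fixed $\epsilon=\epsilon_0$ and $\beta$ this gives $N=n^{2+o(1)}$. By Corollary 7, $N=\Omega(n^2)$ is necessary for some $M$.

The proof uses shared randomness to turn a private output into a stable label, as Bun et al. [2023] do in their reduction from privacy to replicability. We draw the label by the Poisson representation of Li and El Gamal [2018], and show that it survives the deletion of *every* small set of records. We then release it through a distance-to-instability statistic [Thakurta and Smith, 2013] computed on subsets of the data, in the manner of Linder et al. [2025].

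The theorem also shows that Corollary 7(2) is nearly tight.

**Corollary 9.** *For $\epsilon\le1$, some post-processed Gaussian mechanism with budget $\epsilon$ solves the problem of Section 3.1 with error below $1/2$ from $O(d\sqrt{\log(d)/\epsilon})$ records.*

## 6 Conclusion

A symmetric diffusion can need quadratically fewer records than every post-processed Gaussian mechanism, and no mechanism has a larger polynomial advantage. These results are information-theoretic: our frequencies are exponentially large, and we make no claim of computational efficiency. Two questions remain open. The first is whether the factor $n^{o(1)}$ in Theorem 8 is necessary. The second is whether two Gaussian rounds still lose a polynomial factor at constant $\epsilon$, where Theorem 6 gives no separation.

## References

- S. Aida and D. Stroock. Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Math. Res. Lett.*, 1994.
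- B. Balle, G. Barthe, M. Gaboardi and J. Geumlek. Privacy amplification by mixing and diffusion mechanisms. arXiv:1905.12264, 2019.
- B. Balle and Y.-X. Wang. Improving the Gaussian mechanism for differential privacy. *ICML*, 2018.
- A. Bandeira, P. Rigollet and J. Weed. Optimal rates of estimation for multi-reference alignment. arXiv:1702.08546, 2017.
- M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar and J. Sorrell. Stability is stable. *STOC*, 2023.
- M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.
- X. Chang, Y. Jiang, C. Mostajeran and Q. Hu. Geometric Rényi differential privacy. arXiv:2604.20761, 2026.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.
- C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
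- V. Feldman, I. Mironov, K. Talwar and A. Thakurta. Privacy amplification by iteration. *FOCS*, 2018.
- S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. *Math. Ann.*, 2006.
- E. Leeman and P. Manurangsi. Nearly-optimal private selection via Gaussian mechanism. arXiv:2511.06871, 2025.
- C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.
- E. Linder, S. Raskhodnikova, A. Smith and T. Steinke. Privately evaluating untrusted black-box functions. *STOC*, 2025.
- I. Mironov. Rényi differential privacy. *CSF*, 2017.
- A. Nikolov and H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. *ITCS*, 2024.
- M. Reimherr, K. Bharath and C. Soto. Differential privacy over Riemannian manifolds. arXiv:2111.02516, 2021.
- T. Steinke. Open problem: selection via low-sensitivity queries. DifferentialPrivacy.org, 2025.
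- A. Thakurta and A. Smith. Differentially private feature selection via stability arguments, and the robustness of the Lasso. *COLT*, 2013.
- E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour and U. Stemmer. FriendlyCore: practical differentially private aggregation. *ICML*, 2022.
- Y. Wei, A. Bienstock and A. Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. arXiv:2606.08681, 2026.

## A Proofs for Section 3

**Proof of Theorem 1.** Shifts are orthogonal, so they commute with the Ornstein–Uhlenbeck semigroup and preserve its invariant measure $\gamma=\mathcal N(0,\rho^2I)$. Hence $(P_t)$ is a semigroup preserving $\gamma$, with generator
$$\rho^2\nabla^2-\langle x,\nabla\rangle+\lambda\langle Jx,\nabla\rangle^2.$$
This is a second-order operator without constant term.

The Ornstein–Uhlenbeck kernel $k_t$ with respect to $\gamma$ is symmetric and satisfies $k_t(S_\tau x,S_\tau y)=k_t(x,y)$. Since $T$ is symmetric, the kernel $\mathsf E\,k_t(S_Tx,y)$ of $P_t$ is symmetric too.

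For every $x$ we have $P_t(x)\to\gamma$ in total variation as $t\to\infty$. If $\mu$ is a $\sigma$-finite invariant measure, Fatou's lemma gives $\mu(E)\ge\gamma(E)\mu(\mathbb C^d)$ for every event $E$. So $\mu$ is finite, and dominated convergence shows that it is a multiple of $\gamma$.

For privacy, let $x=f(D)$, $x'=f(D')$ and $\sigma^2=\rho^2(1-e^{-2t})$. Choose $|\tau|\le\pi$ with $\|S_\tau x'-x\|\le\Delta$. Then $P_t(x)$ and $P_t(x')$ are the images under $(u,y)\mapsto S_uy$ of
$$\mathcal N(0,2\lambda t)\otimes\mathcal N(e^{-t}x,\sigma^2I)\quad\text{and}\quad\mathcal N(-\tau,2\lambda t)\otimes\mathcal N(e^{-t}S_\tau x',\sigma^2I).$$
Data processing gives $\mathsf R_\alpha(P_t(x)\|P_t(x'))\le\alpha\big(\frac{\pi^2}{4\lambda t}+\frac{e^{-2t}\Delta^2}{2\sigma^2}\big)$. ∎

**Proof of Lemma 2.** Draw the $a_j$ independently and uniformly from $[A]$. We show that each property fails with probability $o(1)$.

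Property (1) follows from $\mathsf E(a_j/A)^2\ge1/3$ and Hoeffding's inequality.

For (2), let $\pi/A\le\tau\le\pi$. Then
$$\mathsf E\cos(a_j\tau)=\frac1A\Big(\frac{\sin((A+\frac12)\tau)}{2\sin(\tau/2)}-\frac12\Big)\le\frac\pi{2A\tau}\le\frac12.$$
So the average over $j$ exceeds $5/8$ with probability at most $e^{-d/128}$. Take a union bound over a grid of spacing $1/(8A)$, which has at most $27A$ points. The average is even and $A$-Lipschitz in $\tau$, which gives (2).

For (3), a fixed $m\ne0$ satisfies $\langle m,a\rangle=0$ with probability at most $1/A$. The number of $m$ with $\|m\|^2\le c_0d$ is at most
$$e^{8c_0d}\Big(\sum_{k\in\mathbb Z}e^{-8k^2}\Big)^d\le e^{(8c_0+3e^{-8})d}\le e^{d/500}=o(A).\qquad∎$$

The next lemma says that nearby points of $\mathbb T$ can be aligned in only one way. Put $b=\pi/(8A)$.

**Lemma 10.** *Let $u,v\in\mathbb T$ with $\|u-v\|\le1/16$, and let $\psi_j=\arg(u_j/v_j)$. Then $\|S_\tau u-v\|$ has a unique minimizer $\tau(u,v)$ in $[-\pi,\pi)$. It satisfies*
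$$|\tau(u,v)|\le b\qquad\text{and}\qquad|\tau(u,v)|\le\frac8{A^2d}\Big|\sum_ja_j\sin\psi_j\Big|.$$

*Proof.* Any minimizer $\tau$ has $\|S_\tau u-u\|\le1/8$. Since $\|S_\tau u-u\|^2=\frac2d\sum_j(1-\cos a_j\tau)$, Lemma 2(2) forces $|\tau|<\pi/A$. In this range $|e^{ia_j\tau}-1|\ge2a_j|\tau|/\pi$, so Lemma 2(1) gives $\|S_\tau u-u\|\ge A|\tau|/\pi$. Hence $|\tau|\le b$.

Let $g(\tau)=\|S_\tau u-v\|^2=\frac2d\sum_j(1-\cos(a_j\tau+\psi_j))$. On $[-b,b]$ we have $g\le(1/16+\pi/8)^2\le1/4$, and therefore
$$g''(\tau)=\frac2d\sum_ja_j^2\cos(a_j\tau+\psi_j)\ge\frac{A^2}2-A^2g(\tau)\ge\frac{A^2}4.$$
So the minimizer is unique and has absolute value at most $4|g'(0)|/A^2$. Finally, $g'(0)=\frac2d\sum_ja_j\sin\psi_j$. ∎

**Proof of Lemma 3.** *Construction.* Map each record $z_k$ to $u_k\in\mathbb T$ by rescaling its coordinates to modulus $d^{-1/2}$; a zero coordinate becomes $d^{-1/2}$. Call $k$ and $l$ *friends* if $\operatorname{dist}(u_k,u_l)\le1/64$. Let $N_k$ count the friends of $k$, including $k$, and set
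$$w_k=[3N_k/n-2]_+,\qquad W=\sum_kw_k.$$

An *alignment* of a set of records is a choice of shifts $v_k$ of the $u_k$ with $\|v_k-v_l\|\le1/16$ for all $k,l$. Any two records of positive weight have a common friend, so they are within $1/32$ in $\operatorname{dist}$. Shifting each of them optimally towards the first gives an alignment. Define
$$t_k=\frac1W\sum_lw_l\,\tau(v_k,v_l),\qquad F(D)=\frac1n\sum_kw_kS_{t_k}v_k,$$
with $F(D)=0$ if $W=0$.

Let $\kappa=\mathsf E\cos\arg(1+sG)$ for $G\sim\mathcal N(0,I)$ on $\mathbb C$. For $z\ne0$ we have $\big|z/|z|-1\big|\le2|z-1|$, so $\kappa\ge1-4s^2>0.9$. We take $f=F/\kappa$, which has norm at most $2$.

*Every alignment gives the same $F(D)$ up to a shift.* Let $v_k'=S_{\sigma_k}v_k$ be another alignment. A common shift of all the $v_k'$ just shifts $F$, so we may assume that one $\sigma_k$ is zero. By uniqueness in Lemma 10,
$$\tau(v_k',v_l')\equiv\tau(v_k,v_l)-\sigma_k+\sigma_l\pmod{2\pi}.$$
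We can therefore choose all $|\sigma_k|\le2b$. The two sides then differ by at most $6b<2\pi$, so they are equal. It follows that $t_k'=t_k-\sigma_k+\bar\sigma$ with $\bar\sigma=\sum_lw_l\sigma_l/W$, and the new value is $S_{\bar\sigma}F(D)$.

*Sensitivity.* Let $D\simeq D'$. View their weights $w,w'$ as vectors indexed by the $n+1$ records involved, giving weight zero to an absent record. Then $\|w-w'\|_1\le3+2=5$. If $W=0$ or $W'=0$, this gives $\|F(D)-F(D')\|\le5/n$.

Otherwise, take any two records of positive weight, each in $D$ or in $D'$. Their sets of friends share more than $n/3\ge1$ indices, so they share an index at which $D$ and $D'$ agree. The two records are thus within $1/32$ in $\operatorname{dist}$. Hence all such records have one common alignment, which we use for both datasets. Then
$$|t_k-t_k'|\le b\,\|w/W-w'/W'\|_1\le10b/W,$$
and so
$$\operatorname{dist}(F(D),F(D'))\le\frac1n\sum_kw_kA|t_k-t_k'|+\frac5n\le\frac{10Ab+5}n\le\frac9n.$$
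Dividing by $\kappa$ gives the bound $10/n$.

*Accuracy.* Write $\odot$ for the coordinatewise product. A draw $z_k$ from $Q_x$ is a shift of $x\odot(1+sG_k)$ with $G_k\sim\mathcal N(0,I)$. So $u_k$ is a shift of $v_k=x\odot e^{i\eta_k}$, where $\eta_{kj}=\arg(1+sG_{kj})$. These angles are independent and symmetric. Hence $\mathsf Ev_k=\kappa x$ and
$$\mathsf E\Big\|\frac1n\sum_kv_k-\kappa x\Big\|^2\le\frac1n.$$

Replace by $x$ every record with $\|G_k\|^2>4d$. Call the result $\tilde D$, with corresponding $\tilde v_k$ and $\tilde\eta_k$. By the Chernoff bound for $\chi^2_{2d}$, the fraction $\zeta$ of replaced records has $\mathsf E\zeta^2\le\mathsf E\zeta\le(2/e)^d$.

Now $\|\tilde v_k-x\|\le4s=1/128$ for all $k$. So in $\tilde D$ all weights equal one and $(\tilde v_k)$ is an alignment. For each $j$, conjugating the $j$th coordinate of all the $G_k$ preserves their joint law and their norms. It changes the sign of $\sin(\tilde\eta_{kj}-\tilde\eta_{lj})$ for that $j$ only. These terms are therefore uncorrelated across $j$, and Lemma 10 gives $\mathsf E\,\tau(\tilde v_k,\tilde v_l)^2\le64/(A^2d)$. By convexity,
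$$\mathsf E\Big\|\frac1n\sum_k(S_{t_k}\tilde v_k-\tilde v_k)\Big\|^2\le\frac{64}d.$$

Finally, the sensitivity bound gives $\operatorname{dist}(F(D),F(\tilde D))\le9\zeta$, and the averages of the $v_k$ and of the $\tilde v_k$ differ by at most $2\zeta$. The triangle inequality yields $\mathsf E\operatorname{dist}(F(D),\kappa x)^2\le C(1/n+1/d)$. ∎

**Proof of Theorem 4.** Take $f$ from Lemma 3 and set
$$\Delta=\frac{10}n,\qquad t=\frac1n,\qquad\rho^2=\frac{\Delta^2}{\epsilon(1-e^{-2t})},\qquad\lambda=\frac{\pi^2}{2\epsilon t}.$$
Each term in Theorem 1 is at most $\epsilon/2$. The rotation does not affect $\operatorname{dist}$, so
$$\operatorname{dist}(M_t^f(D),x)\le\operatorname{dist}(f(D),x)+2t+\Delta\|Z\|/\sqrt\epsilon.$$
Square, take expectations, and use $\mathsf E\|Z\|^2=2d$. ∎

## B Proofs for Section 4

**Proof of Lemma 5.** Write $x(\theta)=d^{-1/2}(e^{i\theta_j})_j$ with $\theta$ uniform on $(\mathbb R/2\pi\mathbb Z)^d$. Let $\Phi(\theta)=\mathsf E[\phi(D)\mid\theta]$. The statistic $\phi$ is bounded, because any two datasets differ in at most $n$ records.

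*Sampling noise.* The Efron–Stein inequality, applied to each coordinate of $\phi$ and summed, gives
$$\mathsf E\big[\|\phi(D)-\Phi(\theta)\|^2\mid\theta\big]\le n/2. \tag{2}$$
Given $\theta$, changing one record changes $\|\phi(D)-\Phi(\theta)\|$ by at most one. By McDiarmid's inequality, this norm exceeds $\sqrt{n/2}+\sqrt{pn}$ with probability at most $e^{-2p}$.

*The gradient of $\Phi$.* Represent the records as $S_{\tau_k}(x(\theta)+\xi_k)$. Differentiating the Gaussian density shows that $\Phi$ is smooth, with
$$\partial_j\Phi=\mathsf E\big[(\phi(D)-\Phi(\theta))\,\ell_j\mid\theta\big],\qquad\ell_j=\frac d{s^2}\sum_k\langle\xi_k,\partial_jx(\theta)\rangle.$$
The vectors $\partial_jx(\theta)$ are orthogonal and have norm $d^{-1/2}$. So the $\ell_j$ are centered and uncorrelated, with variance $n/s^2$. Bessel's inequality for each coordinate of $\phi$, together with (2), gives
$$\sum_{j=1}^d\|\partial_j\Phi(\theta)\|^2\le\frac n{s^2}\cdot\frac n2=:H^2. \tag{3}$$
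Note that (3) bounds the sum over all $d$ directions.

*A Poincaré inequality.* Let $h$ be a Lipschitz function with $h(\theta+\tau a)=h(\theta)$ for all $\tau$. Its Fourier coefficient at $m\in\mathbb Z^d$ vanishes unless $\langle m,a\rangle=0$. Parseval's identity and Lemma 2(3) give
$$\operatorname{Var}h\le\frac{\mathsf E\|\nabla h\|^2}{c_0d}. \tag{4}$$

Since $Q_{S_\tau x}=Q_x$, the function $\Phi$ has this invariance. Put $V=\|\Phi-\mathsf E\Phi\|$, $V_p=(\mathsf EV^p)^{1/p}$ and $K=H/\sqrt{c_0d}$. Applying (4) to each coordinate of $\Phi$ and using (3) gives $V_2\le K$.

We pass to higher moments by a standard iteration [Aida and Stroock, 1994]. The function $V$ is invariant and $H$-Lipschitz. For $p\ge4$, (4) applied to $V^{p/2}$ gives
$$V_p^p\le V_{p/2}^p+\frac{p^2K^2}4\mathsf EV^{p-2}\le\Big(V_{p/2}^2+\frac{p^2K^2}4\Big)V_p^{p-2}.$$
Thus $V_p^2\le V_{p/2}^2+p^2K^2/4$. By induction $V_p\le pK$ when $p$ is a power of two, and so $V_p\le2pK$ for all $p\ge2$. Markov's inequality gives $\mathsf P[V>2e^2pK]\le e^{-2p}$.

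Since $K\le Cn/\sqrt d$ and $2e^{-2p}\le e^{-p}$, the two tail bounds together prove the lemma. ∎

We next show that a guess made without the data is rarely accurate.

**Lemma 11.** *For fixed $y\in\mathbb C^d$ and $x$ uniform on $\mathbb T$, we have $\mathsf P[\operatorname{dist}(y,x)^2\le3/4]\le e^{-d/20}$.*

*Proof.* The event is empty if $y=0$. Otherwise let $u=y/\|y\|$. Since $\|y-S_\tau x\|^2\ge1-[\langle u,S_\tau x\rangle]_+^2$, the event implies $\langle u,S_\tau x\rangle\ge1/2$ for some $\tau$. Then $\langle u,S_\tau x\rangle\ge3/8$ at some point of a fixed grid of spacing at most $1/(4A)$ with at most $27A$ points.

For fixed $\tau$, this inner product is a sum of independent centered terms bounded by $|u_j|/\sqrt d$. Hoeffding's inequality bounds the probability by $27Ae^{-9d/128}\le e^{-d/20}$. ∎

**Proof of Theorem 6.** We compare the mechanism with a version that ignores the data. The likelihood ratio is controlled round by round, as in max-information arguments [Dwork et al., 2015].

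Let $x$ be uniform on $\mathbb T$ and $D\sim Q_x^n$. Let $\mathsf P$ be the joint law of $(x,D,\omega,y_1,\dots,y_r)$ and the output. Let $\bar\phi_j$ be the mean of the statistic $\phi_j$ over a fresh copy of $(x,D)$. Define $\mathsf P_0$ in the same way as $\mathsf P$, except that $y_j\sim\mathcal N(\bar\phi_j,I)$. Under $\mathsf P_0$, the transcript and the output are independent of $(x,D)$.

Put $v_j=\phi_j(D)-\bar\phi_j$ and $Z_j=y_j-\phi_j(D)$. The logarithm of $d\mathsf P/d\mathsf P_0$ after $j$ rounds is
$$L_j=\sum_{l\le j}\Big(\tfrac12\|v_l\|^2+\langle v_l,Z_l\rangle\Big).$$
Let $B=2+8C_1^2\epsilon(n+n^2/d)$, $b_0=4$ and $b_j=Bb_{j-1}^2$. We claim that
$$\mathsf P[L_{j-1}\le b_{j-1},\ L_j>b_j]\le2e^{-b_{j-1}}. \tag{5}$$

Write $h=b_{j-1}$. Under $\mathsf P_0$ the statistic $\phi_j$ is independent of $(x,D)$. Lemma 5 with $p=2h$ therefore gives $\mathsf P_0[\|v_j\|^2>(B-2)h^2]\le e^{-2h}$. This event is determined before $y_j$ is drawn, so
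$$\mathsf P\big[L_{j-1}\le h,\ \|v_j\|^2>(B-2)h^2\big]\le e^h\cdot e^{-2h}=e^{-h}.$$
Under $\mathsf P$, the vector $Z_j$ is standard Gaussian given $v_j$. Hence $\mathsf E\,e^{\langle v_j,Z_j\rangle-\|v_j\|^2/2}=1$, and
$$\mathsf P\big[\langle v_j,Z_j\rangle>\tfrac12\|v_j\|^2+h\big]\le e^{-h}.$$
If $L_{j-1}\le h$ and neither of these events occurs, then $L_j\le2h+\|v_j\|^2\le Bh^2=b_j$. This proves (5).

Since $L_0=0$ and $B\ge2$, summing (5) gives $\mathsf P[L_r>b_r]\le0.04$. By Lemma 11,
$$\mathsf P[\operatorname{dist}(M(D),x)^2\le3/4]\le0.04+e^{b_r-d/20}.$$
If $\mathcal E(M)<1/2$, Markov's inequality shows that the left side exceeds $1/3$. This forces $b_r\ge d/40$. Since $b_r=4(4B)^{2^r-1}$, we conclude that $4B\ge d^{1/(2^r-1)}/160$. ∎

**Proof of Corollary 7.** Both upper bounds follow from Theorem 4.

For optimality in (1), let $M$ be $\epsilon$-zCDP with $\mathcal E(M)<1/2$, and fix a dataset $D_0$. Let $x$ be uniform on $\mathbb T$. By (1) with $\alpha=1$, the Kullback–Leibler divergence from $(x,M(D))$ to $(x,M(D_0))$ is at most $\epsilon n^2$. The event $\operatorname{dist}^2\le3/4$ has probability above $1/3$ under the first law, and at most $e^{-d/20}$ under the second. Data processing gives $\epsilon n^2\ge d/60-\log2$.

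For (2), $n\le c'd/\sqrt\epsilon$ implies $\epsilon(n+n^2/d)\le(c'+c'^2)d$. For small $c'$ this contradicts Theorem 6 with $r=1$.

For (3), put $K=d^{1/(2^r-1)}$. The condition on $r$ makes $K$ larger than any prescribed constant. If $n\le c'\sqrt{dK/\epsilon}$ and $\epsilon\le1/d$, then $\epsilon(n+n^2/d)\le(c'+c'^2)K$. For small $c'$ this again contradicts Theorem 6. ∎

## C Proofs for Section 5

We first show that a label which is stable under deletions can be released by one Gaussian mechanism.

**Lemma 12.** *Let $N>2g$. Suppose that each $S\subseteq[N]$ of size $N-2g$ is assigned a label in $[K]$ which depends only on $S$ and the records of $D$ indexed by $S$. There is $\phi:\mathbb D^N\to\mathbb R^K$ with $L_2$-sensitivity at most $\sqrt2$ such that $\phi(D)=g\,e_k$ whenever all these sets have label $k$. Here $e_k$ is the $k$th basis vector.*

*Proof.* Call a set $U$ with $|U|\ge N-2g$ *$k$-homogeneous* if all its subsets of size $N-2g$ have label $k$. Let $\phi_k(D)$ be the maximum of $[|U|-(N-g)]_+$ over $k$-homogeneous $U$, or zero if there is none.

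Two sets of size greater than $N-g$ share more than $N-2g$ elements. So at most one coordinate of $\phi(D)$ is non-zero, and $\phi(D)=g\,e_k$ when $[N]$ is $k$-homogeneous.

Suppose $D'$ differs from $D$ at index $i$, and $U$ witnesses $\phi_k(D)>0$. Then $U\setminus\{i\}$ is $k$-homogeneous for $D'$, so $\phi_k(D')\ge\phi_k(D)-1$. By symmetry each coordinate changes by at most one. At most two coordinates change. ∎

**Proof of Theorem 8.** We obtain total variation at most $4\beta$; the theorem follows by rescaling $\beta$. Set
$$K=\Big\lceil\frac{6e^{2\epsilon_0n^2}}\beta\Big\rceil,\quad g=\Big\lceil2\sqrt{\frac{\log(K/\beta)}\epsilon}\Big\rceil,\quad q=\Big\lceil\frac{e^{2+4\sqrt{\epsilon_0\log n}}}{\beta^4}\Big\rceil,\quad N=2gnq.$$
This $N$ satisfies the stated bound.

Fix $D\in\mathbb D^N$. Let $T$ be a uniformly random tuple of $n$ distinct indices in $[N]$, and let $\mu$ be the law of $M(D_T)$. We show that $M'(D)$ is within $4\beta$ of $\mu$. This suffices, since $D_T\sim Q^n$ when $D\sim Q^N$.

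*The mechanism.* Let $\nu=M(D_0)$ for a fixed $D_0\in\mathbb D^n$. By (1), $M(D_T)$ has a density $p(D_T,\cdot)$ with respect to $\nu$. For $S\subseteq[N]$ define
$$p_S(y)=\mathsf E_T\big[\mathbb I[T\subseteq S]\,p(D_T,y)\big],\qquad p=p_{[N]}=\frac{d\mu}{d\nu}.$$
The function $p_S$ depends only on the records in $S$, and $p_S\le p$. By (1) and convexity, $\int p^2\,d\nu\le e^{2\epsilon_0n^2}$.

The seed consists of independent draws $Y_1,Y_2,\dots$ from $\nu$ and the arrival times $t_1<t_2<\cdots$ of an independent Poisson process of rate one. Label $S$ by the smallest $k\in[K]$ maximizing $p_S(Y_k)/t_k$, and let $\phi$ be the statistic of Lemma 12. The mechanism $M'$ draws from $\mathcal N(\sqrt\epsilon\,\phi(D),I)$, finds the largest coordinate $\hat k$, and outputs $Y_{\hat k}$. It is a post-processed Gaussian mechanism with budget $\epsilon$.

*The target sample.* By the mapping theorem, the points $(Y_k,t_k/p(Y_k))$ form a Poisson process with intensity $\mu\otimes\mathrm{Leb}$. Let $E_1<E_2$ be the two smallest values of $t_k/p(Y_k)$, and let $k^*$ attain $E_1$. Then $Y^*=Y_{k^*}$ has law $\mu$ and is independent of $(E_1,E_2)$. Moreover $\mathsf EE_1=1$, and $E_1/E_2$ is uniform on $[0,1]$. It remains to show that $\hat k=k^*$ with probability at least $1-4\beta$.

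We have $\mathsf E\,t_{k^*}=\int p^2\,d\nu$. By Chebyshev's and Markov's inequalities,
$$\mathsf P[k^*>K]\le\mathsf P[t_K<K/2]+\mathsf P[t_{k^*}>K/2]\le\frac{4+2e^{2\epsilon_0n^2}}K\le\beta.$$
Also $\mathsf P[E_1/E_2\ge1-\beta]=\beta$.

*Stability under all deletions.* Let $\mu_i$ be the law of $M(D_T)$ conditioned on $i\in T$, and let $L_i=d\mu_i/d\mu$. Since $\mathsf P[i\in T]=n/N$, a union bound gives, for every $S$ of size $N-2g$,
$$p_S(Y^*)\ge(1-h)\,p(Y^*),\qquad\text{where}\quad h=\frac nN\max_{|R|=2g}\sum_{i\in R}L_i(Y^*).$$

We can couple $T$ with its conditioned version so that they differ in at most one position: if $i\notin T$, put $i$ in a uniformly random position. Privacy of $M$ and joint convexity then give $\mathsf E\,L_i(Y^*)^\alpha\le e^{\alpha(\alpha-1)\epsilon_0}$ for all $\alpha>1$. By Hölder's and Jensen's inequalities,
$$\mathsf Eh\le\frac nN(2g)^{1-1/\alpha}N^{1/\alpha}e^{(\alpha-1)\epsilon_0}=q^{-1+1/\alpha}\,n^{1/\alpha}e^{(\alpha-1)\epsilon_0}.$$
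Take $\alpha=2+\sqrt{\log(n)/\epsilon_0}$. The right side is then at most $q^{-1/2}e^{1+2\sqrt{\epsilon_0\log n}}\le\beta^2$. Hence $\mathsf P[h>\beta]\le\beta$.

*Decoding.* With probability at least $1-3\beta$ we have $k^*\le K$, $E_1/E_2<1-\beta$ and $h\le\beta$. On this event, for every $S$ of size $N-2g$ and every $k\ne k^*$,
$$\frac{p_S(Y^*)}{t_{k^*}}\ge\frac{1-\beta}{E_1}>\frac1{E_2}\ge\frac{p_S(Y_k)}{t_k}.$$
So all labels equal $k^*$, and $\phi(D)=g\,e_{k^*}$. The Gaussian noise changes the largest coordinate with probability at most $Ke^{-\epsilon g^2/4}\le\beta$. This proves the first claim.

*Pure DP.* If $M$ is $(1,0)$-DP, then $p\le e^n$ by group privacy, and $L_i\le e$ by the same coupling. The argument goes through with $K=\lceil6e^n/\beta\rceil$ and $q=\lceil e/\beta\rceil$, for which $h\le\beta$ almost surely. Then $g\le C_\beta\sqrt{n/\epsilon}$, and so $N\le C_\beta n^{3/2}/\sqrt\epsilon$. ∎

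**Proof of Corollary 9.** Theorem 4 with $\epsilon_0=1/\log d$ gives a mechanism with error at most $1/4$ on $n=O(\sqrt{d\log d})$ records. Project its output onto the unit ball. This does not increase the error, and it bounds the squared loss by $4$.

Apply Theorem 8 with $\beta=1/32$. The outputs of the simulation also lie in the unit ball, so its error is at most $1/4+4/32<1/2$. Since $\epsilon_0\log n\le1$ and $\epsilon_0n^2=O(d)$, it uses $O(d\sqrt{\log(d)/\epsilon})$ records. ∎
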